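# Converses to Trajectory-Restricted Linear Convergence: A Half-Space Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A Polyak–Łojasiewicz (PL) inequality that holds only along the iterates suffices for linear convergence of the proximal gradient method. Its constant can be better than that of any neighborhood of the solution. We ask how much better, and for how many starting points. For convex semialgebraic composite problems with a unique minimizer, we find a direction with the following property. For every acute angle $\theta$, all sufficiently close starting points within angle $\theta$ of this direction have an asymptotic restricted PL constant of at most $1/\cos^2\theta$ times the local one. If the local inequality fails, these trajectories converge at exactly the worst-case Łojasiewicz order. Consequently, linear convergence from more than half of the nearby starting points, with no uniformity in the rates, forces the local PL inequality. In dimension $d$, restriction improves the local constant by a factor of at most $O(d)$ on nearly half of the starting points. The fraction one half, the angular factor and the dimensional factor are all sharp. Counterexamples show that convexity, uniqueness and tameness are each needed.

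## 1 Introduction

Regularity conditions for linear convergence are usually imposed on the whole domain or on a neighborhood of the solution set, although the convergence proof uses them only at the iterates. Chaudhry, Monod and Yano (2026a) build a framework on this observation for composite problems
$$
F(x)=f(x)+g(x).
$$
They attach PL, error bound and Hoffman constants to the sets that the proximal gradient method visits, and argue that these constants are the ones that govern convergence.

Such a restriction can help in two ways. The iterates approach a solution, so distant geometry stops mattering. They also occupy very little of any neighborhood of that solution, so they may avoid the poorly conditioned directions nearby. The first effect is ordinary localization. The second is specific to trajectories, and it raises the question studied here. *Can most trajectories be well conditioned when no neighborhood of the solution is?*

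For convex problems with tame data and a unique minimizer, we give a sharp answer. The worst local direction affects an entire half-space of starting directions. A start at angle $\theta$ from it gains a factor of at most $1/\cos^2\theta$ over the local PL constant. When that constant is zero, there is no gain even in the order of convergence. Thus, for half of the nearby starting points, restriction cannot turn sublinear convergence into linear convergence. It can improve a linear rate by a factor comparable to the dimension, and this happens for the LASSO.

Section 2 reviews related work and fixes the setting. Section 3 gives a bound for all convex problems, then the sharp half-space law, its consequences and its limits. Section 4 treats the LASSO, alternating projections and general averaged operators. Section 5 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Related Work

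**Restricted Conditions and Their Necessity.** The proximal PL inequality is due to Karimi et al. (2016). Versions on subsets are studied by Garrigos et al. (2023) and Chaudhry et al. (2026a), and Chaudhry et al. (2026b) estimate restricted Hoffman constants for sparse regularizers. Several theorems show that linear convergence implies an error bound, quadratic growth or a PL inequality (Necoara et al., 2019; Luke et al., 2020; Garrigos et al., 2023; Abbaszadehpeivasti et al., 2023). These assume a common rate throughout a neighborhood or an invariant set. Our converse assumes no common rate and allows almost half of the starting points to be ignored.

**Slow Trajectories.** For alternating projections between subspaces, Bauschke et al. (2009) prove a dichotomy between linear and arbitrarily slow convergence. For $C^2$ objectives, the local PL inequality is equivalent to the Morse–Bott property (Rebjock and Boumal, 2023), and slow trajectories can be found by linearization. Ghisi et al. (2015) obtain open sets of slow solutions for semilinear evolutions. Composite problems in general have no linearization at the solution.

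The sublinear rates derived from the Łojasiewicz inequality (Attouch and Bolte, 2009; Garrigos et al., 2023) are upper bounds, known to be attained on model functions. Ochiai et al. (2024) compute exact rates for certain alternating projection problems and show that they can depend on the starting point. We show that the worst-case order is attained on every instance in our class, from half of the nearby starting points.

**Techniques.** We use three existing ideas. Rayleigh quotients are monotone along nonlinear power iterations and homogeneous gradient flows (Boyd, 1974; Bungert and Burger, 2020). Convex descent trajectories approach every point of lower value, which is the basis of self-contractedness (Daniilidis et al., 2010). Finally, the ratio $F/r^p$, where $r$ is the distance to the limit, becomes monotone after a small power of $r$ is added. This last device comes from the proof of the gradient conjecture by Kurdyka et al. (2000).

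### 2.2 Problem Setup and the Proximal Gradient Method

Unlabeled norms are Euclidean. Unless stated otherwise, the following holds throughout.

**Assumption 1 (Convex Composite Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L>0$. The function $g$ is proper, closed and convex. The set $\mathcal X^*$ of minimizers of $F=f+g$ is nonempty, with optimal value $F^*$.

The *trajectory* from $x_0\in\mathbb R^d$ is
$$
x_{k+1}=Tx_k,\qquad Tx:=\operatorname{prox}_{g/L}\big(x-\nabla f(x)/L\big).
$$
Since $L$ need not be the smallest Lipschitz constant, smaller constant steps are included. The point $Tx$ attains the minimum in the forward–backward envelope
$$
E(x):=\min_u\Big\{f(x)+\langle\nabla f(x),u-x\rangle+\tfrac L2\|u-x\|^2+g(u)\Big\}.
$$
Every trajectory converges to a minimizer, and for all $x$ and $z$ (Beck, 2017, Chapter 10),
$$
\|Tx-z\|^2\le\|x-z\|^2+\tfrac2L\big(F(z)-F(Tx)\big), \tag{1}
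$$
$$
F(Tx)\le E(x)\le F(x)-\tfrac L2\|x-Tx\|^2. \tag{2}
$$
In proofs of general statements we rescale and shift so that $L=1$ and $F^*=0$, and write $F_k=F(x_k)$.

### 2.3 Trajectory, Tail and Local Constants

For $x\in\operatorname{dom}F\setminus\mathcal X^*$, define the *PL ratio*
$$
\nu(x):=L\,\frac{F(x)-E(x)}{F(x)-F^*}\in(0,L],
$$
and put $\nu(x)=L$ elsewhere. The generalized gradient size of Karimi et al. (2016) equals $2L(F-E)$. Hence $\inf_{\mathcal K}\nu$ is the best $\mathcal K$-restricted proximal PL constant of Chaudhry et al. (2026a), capped at $L$.

**Definition 1 (Trajectory, Tail and Local Constants).** For a starting point $x_0$ and a minimizer $x^*$,
$$
\nu_{\rm traj}(x_0):=\inf_{k\ge0}\nu(x_k),\qquad
\nu_{\rm tail}(x_0):=\liminf_{k\to\infty}\nu(x_k),\qquad
\nu_{\rm loc}:=\liminf_{x\to x^*}\nu(x).
$$

If $x_k\to x^*$, then $\nu_{\rm tail}(x_0)\ge\nu_{\rm loc}$. We seek inequalities in the other direction. The following facts are standard, and we include proofs to fix the constants.

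**Lemma 1 (PL Ratio and Growth).** *Let $x\in\operatorname{dom}F\setminus\mathcal X^*$ and $q(x):=2(F(x)-F^*)/\operatorname{dist}(x,\mathcal X^*)^2$. Then:*

1. $F(Tx)-F^*\le(1-\nu(x)/L)(F(x)-F^*)$.
2. $\nu_{\rm traj}(x)\operatorname{dist}(x,\mathcal X^*)^2\le8(F(x)-F^*)$.
3. $\nu(x)\ge\min\{q(x)/4,\,L/2\}$.

*Proof.* Part 1 follows from (2). For part 2, let $x_0=x$ and $\nu=\nu_{\rm traj}(x)$. By (2),
$$
F_k-F_{k+1}\ge\max\{\nu F_k,\tfrac12\|x_k-x_{k+1}\|^2\}\ge\sqrt{\nu F_k/2}\;\|x_k-x_{k+1}\|.
$$
Thus $\sqrt{F_k}-\sqrt{F_{k+1}}\ge\sqrt{\nu/8}\,\|x_k-x_{k+1}\|$, and we sum over $k$.

For part 3, convexity gives $E(x)\le F(u)+\frac12\|u-x\|^2$ for every $u$. Taking $u$ a fraction $t$ of the way from $x$ to its projection onto $\mathcal X^*$ gives $\nu(x)\ge t-t^2/q(x)$. Choose $t=\min\{1,q(x)/2\}$. ∎

### 2.4 Tame Problems and Their Growth Order

**Assumption 2 (Uniqueness and Tameness).** The minimizer $x^*$ is unique, and $\operatorname{dom}F\neq\{x^*\}$. The restrictions of $f$ and $g$ to some closed ball around $x^*$ are globally subanalytic.

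We call globally subanalytic sets and functions *tame*. This covers all semialgebraic data, such as the $\ell_1$, group and nuclear norms and semidefinite constraints. It also covers real-analytic losses such as the logistic loss. We use the following facts (van den Dries and Miller, 1996).

- Tameness is preserved by first-order definitions, including infima, limits and derivatives.
- A tame family of nonempty sets has a tame selection.
- A tame subset of $\mathbb R$ is a finite union of points and intervals.
- A tame function of one variable is piecewise $C^1$ and piecewise monotone, and has a convergent Puiseux expansion at $0^+$.

In particular, there are $b>0$ and a rational *growth order* $p$ such that
$$
m(r):=\min_{\|x-x^*\|=r}F(x)-F^*\sim b\,r^p\qquad(r\downarrow0). \tag{3}
$$

## 3 A Half-Space Law for Restricted Constants

We write $\mathbb P_r$ for the uniform distribution on the sphere of radius $r$ around $x^*$. If $u$ is uniform on the unit sphere and $v$ is a unit vector, then
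$$
\mathbb P\big(\langle u,v\rangle\ge\delta/\sqrt d\big)\ge(1-\delta)/2\qquad(0<\delta\le1). \tag{4}
$$
Indeed, for $d\ge3$ the density of $\langle u,v\rangle$ is at most $\sqrt{d/2\pi}$, and the cases $d\le2$ are immediate.

### 3.1 Whole Trajectories of Arbitrary Convex Problems

Our first result needs neither uniqueness nor tameness. It shows that one poorly conditioned point limits the constants of many trajectories, including trajectories that never visit it.

**Theorem 1 (One Point Controls a Cap).** *Let $z\in\operatorname{dom}F\setminus\mathcal X^*$, let $x^*$ be its projection onto $\mathcal X^*$, and write $z=x^*+Rv$ with $R>0$ and $\|v\|=1$. Let $c\in(0,1]$, and let $u$ be a unit vector with $\langle u,v\rangle\ge c$. Then*
$$
\nu_{\rm traj}(x^*+cRu)\le\frac{60+16\log(1/c)}{c^2}\,\nu(z).
$$

*Proof.* Let $x_0=x^*+cRu$ and $\nu=\nu_{\rm traj}(x_0)$. We may assume that $\nu>0$ and $\nu(z)<1/2$. Then $q(z)\le4\nu(z)$ by Lemma 1.

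Summing (1) with test point $x^*$ gives $F_j\le c^2R^2/(2j)$. Take $j=\lceil1/\nu\rceil$ and $k=j+\lceil(2/\nu)\log(8/c)\rceil$. By Lemma 1,
$$
\operatorname{dist}(x_k,\mathcal X^*)\le\sqrt{8F_k/\nu}\le2cR\,e^{-\nu(k-j)/2}\le c^2R/4 .
$$
Since $\operatorname{dist}(z,\mathcal X^*)=R$, it follows that $\|x_k-z\|^2\ge(1-c^2/2)R^2$. On the other hand, summing (1) with test point $z$ gives
$$
\|x_k-z\|^2\le\|x_0-z\|^2+2kF(z)\le(1-c^2)R^2+k\,q(z)R^2 .
$$
Hence $c^2\le8k\,\nu(z)$. The bound $k\le(3+2\log(8/c))/\nu$ completes the proof. ∎

By (4), the PL ratio at any point is therefore felt, up to a factor $O(d\log 2d)$, by nearly half of the trajectories starting on a suitable sphere.

### 3.2 Tails: The Sharp Law

Theorem 1 leaves open the possibility that every trajectory is slow for a while and fast afterwards. Tail constants are designed to describe this situation, and Section 3.4 shows that it can occur. Under Assumption 2 it cannot. For a unit vector $v$, define the truncated cone
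$$
\mathcal C(v,c,r):=\{x:\ 0<\|x-x^*\|\le r,\ \ \langle x-x^*,v\rangle\ge c\|x-x^*\|\}.
$$

**Theorem 2 (Half-Space Law, Linear Regime).** *Suppose that Assumption 2 holds and $p\le2$. Then $\nu_{\rm loc}>0$, and there is a unit vector $v$ with the following property. For every $c\in(0,1]$ there is $r>0$ such that all $x_0\in\mathcal C(v,c,r)$ satisfy*
$$
\nu_{\rm loc}\le\nu_{\rm tail}(x_0)\le\frac{\nu_{\rm loc}}{c^2},
\qquad
\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-\frac{\nu_{\rm loc}}{c^2L}.
$$
*If $c$ is close enough to $1$, then $\nu_{\rm tail}(x_0)=\nu_{\rm loc}$ throughout $\mathcal C(v,c,r)$.*

The proof is in Appendix A. After rescaling at $x^*$, the method becomes a nonlinear power iteration, and $v$ is its leading eigenvector. Unlike a linear power iteration, it may have several attracting eigenvectors, and typical starts need not approach $v$. Convexity limits how fast the component along $v$ can be removed, and this constrains which eigenvalues can be reached.

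**Theorem 3 (Half-Space Law, Sublinear Regime).** *Suppose that Assumption 2 holds and $p>2$. Then $\nu_{\rm loc}=0$, and there is a unit vector $v$ with the following property. For every $c\in(0,1]$ and $\varepsilon>0$ there is $r>0$ such that all $x_0\in\mathcal C(v,c,r)$ satisfy $\nu_{\rm tail}(x_0)=0$ and*
$$
\|x_k-x^*\|\sim\Big(\frac{p(p-2)\,b_\infty}{L}\,k\Big)^{-1/(p-2)},
\qquad F(x_k)-F^*\sim b_\infty\|x_k-x^*\|^p,
$$
*for some $b_\infty=b_\infty(x_0)\in[\,b,\ (1+\varepsilon)b/c^p\,]$.*

The proof is in Appendix B. Every trajectory satisfies $\|x_k-x^*\|=O(k^{-1/(p-2)})$ (Garrigos et al., 2023), so the order in Theorem 3 is the slowest one the problem admits.

### 3.3 A Majority Principle and the Gain in Conditioning

Let $\mathcal L$ be the set of starting points for which $F(x_k)-F^*$ decays faster than every power of $k$. It contains every start whose objective values converge linearly, whatever the rate.

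**Corollary 1 (Majority Principle).** *Under Assumption 2, the following are equivalent.*

1. *The proximal PL inequality holds on a neighborhood of $x^*$.*
2. *Every trajectory satisfies a restricted PL inequality, with a constant that may depend on the trajectory.*
3. *$\limsup_{r\downarrow0}\mathbb P_r(\mathcal L)>1/2$.*

*Proof.* Statement 1 implies 2 because $\nu$ is positive at each point and $\nu_{\rm tail}\ge\nu_{\rm loc}$. Statement 2 implies 3 by Lemma 1. If 1 fails, then $p>2$ by Theorem 2. Theorem 3 and (4) then give $\limsup_r\mathbb P_r(\mathcal L)\le(1+\delta)/2$ for every $\delta\in(0,1]$. ∎

**Corollary 2 (The Gain Is at Most Dimensional).** *Under Assumption 2, for each $\delta\in(0,1]$ and all small $r$,*
$$
\mathbb P_r\Big(\nu_{\rm tail}\le\frac{d}{\delta^2}\,\nu_{\rm loc}\Big)\ge\frac{1-\delta}2 .
$$
*Moreover, for any orthonormal basis $(e_i)$ and all small $r$,*
$$
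\nu_{\rm loc}\le\min_{i,\pm}\nu_{\rm tail}(x^*\pm re_i)\le d\,\nu_{\rm loc}.
$$

*Proof.* Apply Theorems 2 and 3 with $c=\delta/\sqrt d$ and use (4). For the second claim, one of the vectors $\pm e_i$ has inner product at least $1/\sqrt d$ with $v$. ∎

Thus the tails of $2d$ trajectories determine the local condition number $L/\nu_{\rm loc}$ to within a factor $d$.

### 3.4 Sharpness and the Role of the Assumptions

**Proposition 1 (Sharp Constants).** *The fraction $1/2$ in Corollary 1 cannot be lowered. For $d\ge2$ and $c\in(0,1)$, the factor $1/c^2$ in Theorem 2 cannot be lowered.*

*Proof.* Fix a unit vector $e$ and take $f=0$. The function $g(x)=\frac12\|x\|^2-\frac12\langle x,e\rangle_+^2+\langle x,e\rangle_+^4$ is convex and has $p=4$. Every start with $\langle x_0,e\rangle\le0$ converges linearly, which proves the first claim.

For the second, let $K$ be the convex hull of the unit ball and the points $\pm e/c$. Such bodies are familiar from lower bounds for approximating diameters (Brieden et al., 2001). Let $g=\frac12\|\cdot\|_K^2$, where $\|\cdot\|_K$ is the norm with unit ball $K$. We have $g\ge\frac{c^2}2\|\cdot\|^2$, with equality on $\mathbb Re$. On that line $E\ge\frac L{L+c^2}F$, so $\nu_{\rm loc}\le c^2$.

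Now let $x\ne0$ lie in the band $|\langle x,e\rangle|\le c\|x\|$. The functional $\langle x/\|x\|,\cdot\rangle$ is at most $1$ on $K$. Hence $g(x)=\frac12\|x\|^2$ and $x\in\partial g(x)$. It follows that $Tx=\frac L{L+1}x$ and
$$
\nu_{\rm tail}(x)=\frac L{L+1}\ge\frac L{L+1}\cdot\frac{\nu_{\rm loc}}{c^2}.
$$
The complement of the band in the unit sphere consists of two disjoint open caps of angular radius $\arccos c$. Every closed cap of that radius therefore meets the band, whatever its center $v$. Let $L\to\infty$. ∎

**Proposition 2 (No Assumption Can Be Dropped).** *In each of the following cases there is a problem on $\mathbb R^2$ with $\nu_{\rm loc}=0$ at the minimizer $0$.*

1. *Without tameness: $g=0$, $f$ is convex and $2$-smooth, the minimizer is unique, and $\nu_{\rm tail}(x_0)\ge1/5$ for every $x_0$.*
2. *Without uniqueness: $f=0$, $g$ is convex and semialgebraic, and every trajectory reaches a minimizer in finitely many steps.*
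3. *Without convexity of $f$: the data are semialgebraic, the minimizer is unique, and on every circle around it at least a prescribed fraction (less than $1$) of the starts converge linearly.*

The constructions are in Appendix C. In the first two, the trajectory-restricted framework certifies fast eventual convergence from every starting point, although no local PL inequality holds.

## 4 Case Studies and Extensions

### 4.1 Sparse Regression: LASSO

Consider a sequence of problems satisfying Assumption 2, with $\nu_{\rm loc}>0$ and $d\to\infty$. Draw the start from a sufficiently small sphere around the solution. If $\nu_{\rm tail}/\nu_{\rm loc}\ge G_d$ with probability tending to one, then $G_d=o(d)$. This follows from Theorem 2, since for fixed $t>0$ the cap with $c=t/\sqrt d$ has positive limiting probability. The LASSO achieves every gain that this restriction permits.

**Proposition 3 (The LASSO Attains Every Gain $o(d)$).** *Let $1\le G_d=o(d)$. There are LASSO problems in dimension $d$, with unique solutions, such that for all small $r$,*
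$$
\mathbb P_r(\nu_{\rm tail}\ge G_d\,\nu_{\rm loc})\to1\qquad(d\to\infty).
$$

*Proof.* Write $\beta=(a,w)\in\mathbb R\times\mathbb R^{d-1}$, and put $e=\mathbf 1/\sqrt{d-1}$ and $\epsilon=(2G_d)^{-1/2}$. Define the invertible matrix $A$ by $A\beta=(\epsilon a,\ w+\epsilon ae)$. Let $y=\eta A^{-\top}\mathbf 1$ with $\eta>0$, and $F(\beta)=\frac12\|A\beta-y\|^2+\eta\|\beta\|_1$. Then
$$
F(\beta)-F(0)=\tfrac12\|A\beta\|^2+\eta\big(\|\beta\|_1-\mathbf 1^\top\beta\big),
$$
so $0$ is the unique solution. Since $\|A\|^2\le1+2\epsilon^2\le2$, we take $L=2$. On the invariant ball $\|\beta\|\le\eta$, the iteration is
$$
a^+=\big[(1-\epsilon^2)a-\tfrac\epsilon2\langle e,w\rangle\big]_+,\qquad w^+=\tfrac12[w-\epsilon ae]_+ .
$$
Direct substitution gives $\nu=2\epsilon^2$ on $\{a>0,\ w=0\}$, so $\nu_{\rm loc}\le1/G_d$. It also gives $\nu\ge1$ on the invariant face $\{a=0,\ w\ge0\}$.

It remains to show that $a_2=0$ with probability tending to one. By homogeneity, we may apply the displayed recursion to a standard Gaussian $\beta_0$. Then $a_1\le|a_0|+|\langle e,w_0\rangle|$ is bounded in probability, while
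$$
2\langle e,w_1\rangle\ge\langle e,[w_0]_+\rangle-|a_0|=(1+o_{\mathbb P}(1))\sqrt{d/2\pi}.
$$
Since $\epsilon\sqrt d\to\infty$, the claim follows. ∎

### 4.2 Alternating Projections and Nuclear Norms

Let $C_1$ and $C_2$ be closed convex semialgebraic sets that meet only at $x^*$, with $C_2\ne\{x^*\}$. Alternating projections is the case $f=\frac12\operatorname{dist}(\cdot,C_1)^2$, $g=\delta_{C_2}$ (the indicator function) and $L=1$. Define the order of contact $\kappa$ by
$$
\min\{\operatorname{dist}(x,C_1):x\in C_2,\ \|x-x^*\|=r\}\asymp r^\kappa ,
$$
so that $p=2\kappa$. For $\kappa>1$, the known rate is $\|x_k-x^*\|=O(k^{-1/(2\kappa-2)})$ (Borwein et al., 2017). Theorem 3 shows that this order is exact for every such pair, on a set of starts whose $\mathbb P_r$-measure is at least $1/2-o(1)$.

Similarly, nuclear-norm regularized least squares can have a unique solution at which the error bound, and hence the local PL inequality, fails (Zhou and So, 2017). For every such instance, Theorem 3 shows that asymptotically at least half of the nearby trajectories satisfy no restricted PL inequality, even after a transient is discarded.

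### 4.3 Extension to Averaged Operators

The majority principle does not require an objective function. A map is *averaged* if it has the form $(1-\lambda)I+\lambda N$, with $N$ nonexpansive and $\lambda\in(0,1)$. The next result applies, for example, to Douglas–Rachford splitting with convex semialgebraic data, because Lipschitz semialgebraic maps are directionally differentiable.

**Theorem 4 (Dichotomy for Averaged Operators).** *Let $T:\mathbb R^d\to\mathbb R^d$ be averaged, with a unique fixed point $x^*$ at which it is directionally differentiable. Exactly one of the following holds.*

1. *For some $\mu>0$, we have $\|x-x^*\|\le\mu\|x-Tx\|$ near $x^*$, and every trajectory converges linearly.*
2. *There is a unit vector $v$ such that, for each $c\in(0,1)$ and some $r>0$, all $x_0\in\mathcal C(v,c,r)$ satisfy $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to1$.*

*Proof.* Let $x^*=0$. By the Krasnosel'skiĭ–Mann theorem, the iterates of an averaged map with a fixed point converge to a fixed point. Averagedness also gives $\|Tx\|^2\le\|x\|^2-\frac{1-\lambda}\lambda\|x-Tx\|^2$. Hence the error bound in statement 1 implies linear convergence and excludes statement 2. Suppose from now on that the error bound fails.

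The limit $\bar Tu=\lim_{t\downarrow0}T(tu)/t$ is uniform on the unit sphere, because the maps involved are $1$-Lipschitz. The map $\bar T$ is averaged and positively homogeneous. Failure of the error bound gives a unit vector $v$ with $\bar Tv=v$.

The iterates $\bar T^n$ converge, again uniformly on the sphere, to a homogeneous $1$-Lipschitz map $\pi$ with $\pi\circ\pi=\pi$. Letting $t\to\infty$ in $\|\pi x-tv\|\le\|x-tv\|$ gives $\langle\pi x,v\rangle\ge\langle x,v\rangle$. Therefore
$$
\mathcal C(v,c,r)\subset W:=\{x\ne0:\|\pi x\|\ge c\|x\|\}.
$$
Choose $\epsilon>0$ with $(c-\epsilon)/(c+\epsilon)\ge c$. Then choose $n$ and $r$ so that $\|T^nx-\pi x\|\le\epsilon\|x\|$ whenever $\|x\|\le r$. If such an $x$ lies in $W$, both $T^nx$ and $\pi T^nx$ are within $(\epsilon/c)\|\pi x\|$ of $\pi x$, so $T^nx\in W$. Thus $x_{jn}\in W$ for all $j$.

Finally, fix $\epsilon'\in(0,c)$. There is $n'$ such that $\|x_{jn+i}-\pi x_{jn}\|\le\epsilon'\|x_{jn}\|$ for all large $j$ and all $i\in[n',n'+n]$. Consequently $1\ge\|x_{k+1}\|/\|x_k\|\ge(c-\epsilon')/(c+\epsilon')$ for all large $k$. ∎

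## 5 Discussion

For tame convex problems with a unique solution, the local PL constant is the exact tail constant of an open set of trajectories. It also controls nearly half of the nearby trajectories to within a factor of order $d$. These results do not limit the improvement from global to local constants that Chaudhry et al. (2026a) describe. They determine how much more can be gained by following individual trajectories. Several questions remain.

- **Prescribed Starting Points:** Our statements concern cones of starts near a solution. They make no claim about a fixed distant start, such as the origin in sparse regression.
- **Nonunique Solutions:** The example in Proposition 2(2) has a solution set with both a corner and a curved boundary. We do not know whether a majority principle holds when the solution set is polyhedral.
- **Acceleration:** Our proofs use the monotonicity in (1), which momentum methods lack. It is open whether their worst-case orders are also attained on a half-space of starting directions.

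## Appendix A. Proof of Theorem 2

Let $x^*=0$, $L=1$ and $F^*=0$. Moving an affine function from $f$ to $g$ changes neither $T$ nor $E$. We may therefore assume that $f,g\ge0$ and $f(0)=g(0)=0$. Put
$$
\phi=\tfrac12\|\cdot\|^2-f,\qquad\psi=\tfrac12\|\cdot\|^2+g,\qquad\chi=\psi^* ,
$$
where $\psi^*$ is the convex conjugate. The functions $\phi$ and $\chi$ are convex, have $1$-Lipschitz gradients, and vanish at $0$ together with their gradients. Since $\nabla\chi=\operatorname{prox}_g$, with $y=\nabla\phi(x)$ we have
$$
F=\psi-\phi,\qquad Tx=\nabla\chi(y),\qquad E(x)=\langle x,y\rangle-\phi(x)-\chi(y),\qquad\psi(Tx)=\langle Tx,y\rangle-\chi(y). \tag{5}
$$

*Step 1: The homogeneous limit.* As $t\downarrow0$, the functions $t^{-2}\phi(t\,\cdot)$ and $t^{-2}\chi(t\,\cdot)$ converge pointwise, since at each point they are bounded and tame in $t$. Here $\chi$ is tame near $0$ because $\|\operatorname{prox}_g(y)\|\le\|y\|$. By the Arzelà–Ascoli theorem, the functions and their gradients converge locally uniformly. The limits $\bar\phi$ and $\bar\chi$ are tame, convex, $C^1$ and positively $2$-homogeneous, and lie between $0$ and $\frac12\|\cdot\|^2$.

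Conjugation preserves epi-convergence of proper closed convex functions (Rockafellar and Wets, 1998, Theorem 11.34). Thus $t^{-2}\psi(t\,\cdot)$ epi-converges to $\bar\psi:=\bar\chi^*$. The functions
$$
\bar f=\tfrac12\|\cdot\|^2-\bar\phi,\qquad\bar g=\bar\psi-\tfrac12\|\cdot\|^2
$$
are limits of rescalings of $f$ and $g$, so they are convex, nonnegative and $2$-homogeneous. Put $\bar F=\bar f+\bar g=\bar\psi-\bar\phi$ and $\bar T=\nabla\bar\chi\circ\nabla\bar\phi$.

If $w$ is convex, nonnegative and $2$-homogeneous, and $\xi\in\partial w(x)$, then
$$
\langle\xi,x\rangle=2w(x),\qquad\langle\xi,z\rangle\le2\sqrt{w(x)w(z)}\quad(z\in\operatorname{dom}w). \tag{6}
$$
These follow from the subgradient inequality at the points $tx$ and $tz$, by optimizing over $t>0$.

Let $\Psi(x):=\bar\chi(\nabla\bar\phi(x))$, a continuous $2$-homogeneous function. Since $\nabla\bar\phi(x)\in\partial\bar\psi(\bar Tx)$, the identity in (6) gives $\Psi(x)=\bar\psi(\bar Tx)$. By (5), as $x\to0$,
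$$
Tx=\bar Tx+o(\|x\|),\qquad E(x)=\bar\phi(x)-\Psi(x)+o(\|x\|^2),\qquad\psi(Tx)=\Psi(x)+o(\|x\|^2). \tag{7}
$$
The inequality in (6), applied to $\bar\psi$ and to $\bar\phi$ with $\xi=\nabla\bar\phi(x)$, gives
$$
\bar\phi(x)^2\le\bar\psi(x)\Psi(x)\quad(x\in\operatorname{dom}\bar\psi),\qquad\Psi(x)^2\le\bar\phi(x)\,\bar\phi(\bar Tx). \tag{8}
$$
Hence, whenever $\Psi(x)>0$,
$$
\frac{\Psi(x)}{\bar\phi(x)}\le\frac{\bar\phi(\bar Tx)}{\bar\psi(\bar Tx)}\le\frac{\Psi(\bar Tx)}{\bar\phi(\bar Tx)} . \tag{9}
$$

*Step 2: The slow direction and the local constant.* The ratio $\bar\phi/\bar\psi$ is upper semicontinuous on the unit sphere. Let $\rho_*$ be its maximum, attained at $v$. Since $p\le2$, there is $\gamma>0$ with $\bar F\ge\frac\gamma2\|\cdot\|^2\ge\gamma\bar\phi$. Therefore $\rho_*<1$. We claim that
$$
\nu_{\rm loc}\ge1-\rho_*. \tag{10}
$$
Let $z_n\to0$ in $\operatorname{dom}F\setminus\{0\}$, with $z_n/\|z_n\|\to u$. Epi-convergence gives $\liminf F(z_n)/\|z_n\|^2\ge\bar F(u)>0$, while $E(z_n)/\|z_n\|^2\to\bar\phi(u)-\Psi(u)$. If $\bar\psi(u)=\infty$, then $E(z_n)/F(z_n)\to0$. Otherwise (8) gives
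$$
\bar\phi(u)-\Psi(u)\le\frac{\bar\phi(u)}{\bar\psi(u)}\,\bar F(u)\le\rho_*\bar F(u).
$$
Since $\nu=1-E/F$, this proves (10).

Put $\rho_c:=1-(1-\rho_*)/c^2\le\rho_*$. If $\rho_*=0$, then $\nu_{\rm loc}=1$ and the theorem is trivial. If $\rho_c\le0$, then $\nu_{\rm loc}/c^2\ge1$ and the inequalities for this $c$ are trivial. Assume from now on that $\rho_c>0$. Then $\bar g(v)<\infty$, and the identity $\bar\phi(v)=\rho_*\bar\psi(v)$ reads
$$
2\big(\bar f(v)+\rho_*\bar g(v)\big)=1-\rho_* . \tag{11}
$$

*Step 3: The angular bound for $\bar T$.* Let $\|u_0\|=1$, $\langle u_0,v\rangle\ge c$, $u_k=\bar T^ku_0$ and $0<\rho<\rho_c$. We claim that $\Psi(u_k)>\rho\,\bar\phi(u_k)$ for some $k$.

Suppose not, and write $\psi_k=\bar\psi(u_k)$ for $k\ge1$. Then $\psi_{k+1}\le\rho\,\bar\phi(u_k)$ for all $k\ge0$. Since $\bar\phi\le\frac12\|\cdot\|^2\le\bar\psi$, the sequence $\psi_k$ decreases to $0$, and $u_k\to0$. For $k\ge1$, the Cauchy–Schwarz inequality gives
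$$
\bar F(u_k)\le\psi_k-\frac{\psi_{k+1}}\rho\le\frac{(\sqrt{\psi_k}-\sqrt{\psi_{k+1}})^2}{1-\rho}.
$$
Taking square roots and summing,
$$
\sum_{k\ge1}\sqrt{\bar F(u_k)}\le\sqrt{\frac{\psi_1}{1-\rho}}\le\sqrt{\frac{\rho\,\bar\phi(u_0)}{1-\rho}} .
$$
Now $u_k-u_{k+1}\in\nabla\bar f(u_k)+\partial\bar g(u_{k+1})$. Take inner products with $v$, sum over $k$, and apply (6) to $\bar f$ and $\bar g$. Grouping the two terms evaluated at each $u_k$ and using Cauchy–Schwarz twice, we obtain
$$
\begin{aligned}
c&\le2\sqrt{\bar f(u_0)\bar f(v)}+2\sum_{k\ge1}\sqrt{\bar F(u_k)\bar F(v)}\\
&\le2\sqrt{\bar f(u_0)+\bar\phi(u_0)}\;\sqrt{\bar f(v)+\frac{\rho}{1-\rho}\bar F(v)} .
\end{aligned}
$$
Since $\bar f(u_0)+\bar\phi(u_0)=\frac12$, this and (11) give
$$
c^2(1-\rho)\le2\big(\bar f(v)+\rho\,\bar g(v)\big)\le1-\rho_* .
$$
That is, $\rho\ge\rho_c$, a contradiction.

*Step 4: The spectrum is finite.* Let $\Sigma$ be the tame set of $\rho>0$ such that $\bar Tu=\rho u$ for some $u\ne0$. For such a pair, with $y=\nabla\bar\phi(u)$, (6) gives
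$$
\langle u,y\rangle=2\bar\phi(u),\qquad\bar\chi(y)=\rho\,\bar\phi(u)=\rho^2\bar\psi(u)>0 .
$$
In particular $\Sigma\subset(0,\rho_*]$.

If $\Sigma$ contained an interval, we could choose $u$ and $y$ as $C^1$ functions of $\rho$ on a subinterval. Differentiating the first identity gives $\langle u,y'\rangle=\langle y,u'\rangle$. Differentiating $\bar\chi(y)=\rho\,\bar\phi(u)$ gives $\rho\langle u,y'\rangle=\bar\phi(u)+\rho\langle y,u'\rangle$. Together they force $\bar\phi(u)=0$, a contradiction. So $\Sigma$ is finite.

*Step 5: Trapping the true iterates.* For $x\ne0$, define
$$
Q(x):=\min\Big\{\frac{\Psi(x)}{\bar\phi(x)},\ \frac{2\bar\phi(x)}{\|x\|^2}\Big\},
$$
with $Q(x)=0$ when $\bar\phi(x)=0$. This function is continuous and constant on rays. We claim that
$$
\rho\notin\Sigma,\quad\Psi(x)\ge\rho\,\bar\phi(x)>0\quad\Longrightarrow\quad\bar Tx\ne0,\quad Q(\bar Tx)>\rho . \tag{12}
$$
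Since $\bar\psi(\bar Tx)=\Psi(x)>0$, we have $\bar Tx\neq0$. Both terms defining $Q(\bar Tx)$ are at least the middle ratio in (9), which is at least $\rho$.

If that ratio equals $\rho$, then $\Psi(x)=\rho\,\bar\phi(x)$ and $\bar\phi(\bar Tx)=\rho^2\bar\phi(x)$. With $y=\nabla\bar\phi(x)$, the function $\bar\phi-\langle y,\cdot\rangle$ then takes its minimum value $-\bar\phi(x)$ at $\bar Tx/\rho$. Hence $\nabla\bar\phi(\bar Tx)=\rho y$ and $\bar T(\bar Tx)=\rho\,\bar Tx$, contradicting $\rho\notin\Sigma$. This proves (12).

Choose $\rho\in(0,\rho_c)$ with $[\rho,\rho_c)\cap\Sigma=\emptyset$. The set $\{u:\|u\|=1,\ Q(u)\ge\rho\}$ is compact. By (1), (7) and (12), there are $r,\vartheta>0$ such that
$$
0<\|x\|\le r,\ \ Q(x)\ge\rho\quad\Longrightarrow\quad\vartheta\|x\|\le\|Tx\|\le\|x\|,\ \ Q(Tx)\ge\rho .
$$
By Step 3 and (12), each unit vector $u$ with $\langle u,v\rangle\ge c$ has $Q(\bar T^ku)>\rho$ for some $k$. For this $k$, we have $T^k(tu')/t\to\bar T^ku$ as $(t,u')\to(0^+,u)$. The cap of such $u$ is compact. After decreasing $r$, every trajectory starting in $\mathcal C(v,c,r)$ therefore satisfies $x_k\ne0$ and $Q(x_k)\ge\rho$ for all large $k$.

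Fix such a trajectory, and let $\rho_\infty=\liminf Q(x_k)\ge\rho$. Along a subsequence, $Q(x_{k+1})\to\rho_\infty$ and $x_k/\|x_k\|\to u$. Then $Q(u)\ge\rho_\infty=Q(\bar Tu)$, so (12) forces $\rho_\infty\in\Sigma$. By the choice of $\rho$,
$$
\rho_\infty\in\Sigma\cap[\rho_c,\rho_*]. \tag{13}
$$

*Step 6: The tail constant.* For large $k$, the quantities $\bar\phi(x_k)$, $\Psi(x_k)$, $\|x_k\|^2$ and $\|x_{k-1}\|^2$ are comparable. Put
$$
s_k=\frac{\Psi(x_k)}{\bar\phi(x_k)},\qquad t_k=\frac{\bar\phi(x_k)}{\Psi(x_{k-1})}.
$$
By (7) and (9),
$$
\rho_\infty-o(1)\le s_{k-1}\le t_k+o(1)\le\rho_*+o(1).
$$
Since $\rho_*<1$, (7) also gives
$$
\frac{E(x_k)}{F(x_k)}=t_k\,\frac{1-s_k}{1-t_k}+o(1).
$$
The sequence $s_k$ is bounded, so $\liminf(s_k-s_{k-1})\le0$. Hence $s_k\le t_k+o(1)$ along a subsequence, and $\limsup E(x_k)/F(x_k)\ge\rho_\infty$. By (10) and (13),
$$
\nu_{\rm tail}(x_0)\le1-\rho_\infty\le\frac{1-\rho_*}{c^2}\le\frac{\nu_{\rm loc}}{c^2}.
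$$
Moreover, $\bar\phi(x_k)/\bar\phi(x_{k-1})=t_ks_{k-1}\ge\rho_\infty^2-o(1)$. Thus $\liminf\|x_k\|^{1/k}\ge\rho_\infty\ge1-\nu_{\rm loc}/c^2$.

Finally, for $c$ close to $1$, the finiteness of $\Sigma$ and (13) force $\rho_\infty=\rho_*$. Then $\nu_{\rm tail}(x_0)\le1-\rho_*\le\nu_{\rm loc}\le\nu_{\rm tail}(x_0)$. ∎

## Appendix B. Proof of Theorem 3

Let $x^*=0$, $L=1$ and $F^*=0$. Write $r_k=\|x_k\|$, which decreases to $0$, and put $w_k=r_k-r_{k+1}$. When $r_k>0$, put $B_k=F_k/r_k^p$. Set $C=(1+\varepsilon)b/c^p$.

Choose tame unit vectors $v(R)$ with $F(R\,v(R))=m(R)$. Their coordinates are monotone near $0$. Hence $v(R)$ converges to a unit vector $v$, and its total variation on $(0,R]$ tends to $0$ with $R$.

*Step 1: The trajectory enters the region of slow growth.* Choose $c'\in(0,c)$ and $\vartheta\in(0,1)$ with $C':=b\,(c'(1-\vartheta))^{-p}<C$. We claim that, for small $r$, every trajectory from $\mathcal C(v,c,r)$ has an index $k$ with
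$$
r_{k+1}\ge(1-\vartheta)r_k>0\qquad\text{and}\qquad F_{k+1}\le m(r_k/c'). \tag{14}
$$
Suppose not. While $r_k>0$, put $R_k=r_k/c'$ and $v_k=v(R_k)$. Inequality (1) with test point $R_kv_k$ gives
$$
\langle x_k-x_{k+1},v_k\rangle\le\frac{r_k^2-r_{k+1}^2}{2R_k}+\frac{m(R_k)-F_{k+1}}{R_k}.
$$
The first term is at most $c'w_k$. Since (14) fails, either the second term is negative or $w_k>\vartheta r_k$. In the latter case the second term is at most $m(R_k)/R_k=O(r^{p-2})\,w_k$. Thus
$$
\langle x_k-x_{k+1},v_k\rangle\le(c'+o(1))\,w_k,
$$
where $o(1)$ is uniform as $r\downarrow0$.

Sum over all $k$ with $r_k>0$. The right side sums to $(c'+o(1))r_0$. By summation by parts, the left side sums to at least
$$
\langle x_0,v_0\rangle-r_0\sum_{k\ge1}\|v_k-v_{k-1}\|\ge(c-o(1))\,r_0 .
$$
This is a contradiction for small $r$. By (3) and (14), some index $j$ therefore has $r_j>0$ and $B_j\le C'+o(1)$.

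*Step 2: A sharp subgradient bound in this region.* We claim that there is $\alpha>0$ such that, for all small $x\ne0$ with $F(x)\le2C\|x\|^p$ and all $s\in\partial F(x)$,
$$
\|s\|\,\|x\|\ge p\,(1-\|x\|^\alpha)\,F(x). \tag{15}
$$
Let $\mu(t)$ be the infimum of $t\|s\|/F(x)$ over such pairs with $\|x\|=t$. If $\mu(t)\ge p$ for all small $t$, we are done. Otherwise, by tameness, $\mu(t)<p$ for all small $t$. Choose a tame curve $(x(t),s(t))$ on which the ratio is at most $\mu(t)+t$.

We have $\|x(t)\|=t$ and $m(t)\le F(x(t))\le2Ct^p$. Puiseux expansions therefore give, for some $\alpha'>0$,
$$
\|x'(t)\|=1+O(t^{\alpha'}),\qquad t\,\frac{d}{dt}F(x(t))=\big(p+O(t^{\alpha'})\big)F(x(t)).
$$
The subgradient inequality at $x(t)$, applied to earlier points of the curve, gives $\frac d{dt}F(x(t))\le\|s(t)\|\,\|x'(t)\|$. Hence $\mu(t)\ge p-O(t^{\alpha'})-t$. This proves (15) for every sufficiently small $\alpha>0$. We take $\alpha\le\min\{1,(p-2)/2\}$.

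*Step 3: The trajectory stays in this region.* Suppose that $r_k>0$ and $B_k\le C$. Put
$$
G=x_k-x_{k+1},\qquad s=G+\nabla f(x_{k+1})-\nabla f(x_k)\in\partial F(x_{k+1}).
$$
A convex $1$-smooth function satisfies $f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\frac12\|\nabla f(x)-\nabla f(x')\|^2$. Adding the subgradient inequality for $g$ at $x_{k+1}$ gives
$$
F_k-F_{k+1}\ge\langle s,G\rangle+\tfrac12\|s-G\|^2=\tfrac12\|s\|^2+\tfrac12\|G\|^2 .
$$
In particular, $w_k\le\|G\|\le\sqrt{2C}\,r_k^{p/2}$. For small $r$, it follows that $r_{k+1}=(1-O(r_k^\alpha))r_k>0$ and $B_{k+1}\le2C$. Thus (15) applies at $x_{k+1}$ and gives
$$
\|s\|\ge\sigma_k:=p(1-r_{k+1}^\alpha)B_{k+1}r_{k+1}^{p-1}.
$$
Consequently,
$$
F_k-F_{k+1}\ge\sigma_kw_k+\tfrac12(\sigma_k-w_k)^2 .
$$
On the other hand, for a constant $M$ independent of the trajectory,
$$
\begin{aligned}
F_k-F_{k+1}&=(B_k-B_{k+1})r_k^p+B_{k+1}(r_k^p-r_{k+1}^p)\\
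&\le(B_k-B_{k+1})r_k^p+\sigma_kw_k+\alpha M\,r_k^{p-1+\alpha}w_k .
\end{aligned}
$$
By concavity, $\alpha r_k^{\alpha-1}w_k\le r_k^\alpha-r_{k+1}^\alpha$. Combining the last two displays gives
$$
B_{k+1}+Mr_{k+1}^\alpha+\frac{(\sigma_k-w_k)^2}{2r_k^p}\le B_k+Mr_k^\alpha . \tag{16}
$$
For small $r$, Step 1 gives $B_j+Mr_j^\alpha\le C$. By induction, $r_k>0$, $B_k\le C$ and (16) hold for all $k\ge j$. Hence $B_k$ converges to some $b_\infty\le C$, and $b_\infty\ge b$ by (3). Also,
$$
\sum_{k\ge j}\frac{(\sigma_k-w_k)^2}{r_k^p}<\infty .
$$

*Step 4: The rate.* Put $\tau_k=r_k^{2-p}$, which increases to infinity, and $\omega_k=w_k/\sigma_k$. Since $\sigma_k\sim p\,b_\infty r_k^{p-1}$, the last display says that $\sum(\omega_k-1)^2/\tau_k<\infty$. Kronecker's lemma gives $\sum_{i=j}^{k}(\omega_i-1)^2=o(\tau_k)$.

With $\Lambda=p(p-2)b_\infty$, the mean value theorem gives $\tau_{k+1}-\tau_k=(\Lambda+o(1))\,\omega_k$. By Cauchy–Schwarz,
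$$
\tau_k\sim\Lambda\sum_{i=j}^{k-1}\omega_i=\Lambda(k-j)+o\big(\sqrt{k\tau_k}\big).
$$
Therefore $\tau_k\sim\Lambda k$, which is the stated rate. A positive tail constant would force geometric decay by Lemma 1. Hence $\nu_{\rm tail}(x_0)=0$, and so $\nu_{\rm loc}=0$. ∎

## Appendix C. Proof of Proposition 2

### C.1 Without Tameness

We place increasingly flat valleys at separated scales. Between them, shallow valleys steer the iterates away from the next flat one.

For $n\ge4$, let $e_n$ be the unit vector at angle $0^\circ$, $-30^\circ$, $50^\circ$ or $130^\circ$, according as $n\equiv0,1,2,3\pmod4$. Put $h_n=1-1/n$ if $4\mid n$, and $h_n=1/2$ otherwise. Choose smooth functions $a_n:\mathbb R\to[0,h_n]$ such that:

- their supports are disjoint compact intervals, arranged in decreasing order and tending to $-\infty$;
- $a_n=h_n$ on an interval of length $20$, which we call its plateau;
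- $|a_n'|+|a_n''|\le(1-h_n)/10$.

Let $g=0$, $L=2$, $f(0)=0$, and for $x\ne0$,
$$
f(x)=\tfrac12\|x\|^2-\tfrac12\sum_na_n(\log\|x\|)\,\langle x,e_n\rangle_+^2 .
$$
This function is $C^1$ and positive away from $0$, where its gradient is locally Lipschitz. In the $n$th annulus, the terms of the Hessian that involve derivatives of $a_n$ have norm at most $\frac52(|a_n'|+|a_n''|)\le(1-h_n)/4$. The remaining part lies between $(1-h_n)I$ and $I$. Hence $f$ is convex and $2$-smooth.

Since $g=0$, we have $\nu=\|\nabla f\|^2/(2f)$. When $4\mid n$, this equals $1/n$ at the plateau points in direction $e_n$. So $\nu_{\rm loc}=0$.

Outside the annuli, $Tx=x/2$. In the $n$th annulus,
$$
Tx=\tfrac12(1+\zeta)\,x+\tfrac12a_n\langle x,e_n\rangle_+\,e_n,\qquad
\zeta=\frac{a_n'\,\langle x,e_n\rangle_+^2}{2\|x\|^2}\in\big[-\tfrac1{40},\tfrac1{40}\big].
$$
The direction of $x$ is unchanged if $\langle x,e_n\rangle\le0$. Otherwise it moves toward $e_n$ without passing it. In particular, the arc $J=[-90^\circ,130^\circ]$ of directions is invariant.

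Each step lowers $\log\|x\|$ by less than $1$, so a trajectory that crosses a plateau takes at least $19$ steps on it. When $h_n=1/2$, each such step multiplies the tangent of an acute angle to $e_n$ by $2/3$. This reduces an angle of at most $85^\circ$ to less than $5^\circ$. Crossing the annuli with $n\equiv1,2,3$ therefore takes $J$ successively into
$$
[-35^\circ,130^\circ],\qquad[45^\circ,130^\circ],\qquad[125^\circ,130^\circ].
$$
Thus a trajectory whose direction ever lies in $J$ eventually has $\langle x_k,e_n\rangle<0$ throughout each annulus with $4\mid n$. A nonzero trajectory whose direction never lies in $J$ has this property from the start. In both cases, for large $k$,
$$
\langle\nabla f(x_k),x_k\rangle\ge\tfrac{19}{40}\|x_k\|^2,\qquad f(x_k)\le\tfrac12\|x_k\|^2 .
$$
Hence $\nu(x_k)\ge(19/40)^2>1/5$.

### C.2 Without Uniqueness

Write points as $(a,w)$. Let $f=0$, $L=1$ and
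$$
g(a,w)=\max_{0\le t\le1/4}t^4(w+2ta-t^2)+\delta_{\{w\le a\}}(a,w).
$$
Then $g\ge0$, and
$$
\mathcal X^*=\{(a,w):\ w\le a,\ \ w+2ta\le t^2\text{ for all }t\in[0,1/4]\}\subset\{w\le0\}.
$$
For small $a>0$, we have $g(a,a)\le(3a/2)^3$ and $\operatorname{dist}((a,a),\mathcal X^*)\ge a$. Balls around the minimizer $0$ are invariant, so Lemma 1(2) shows that $\nu_{\rm loc}=0$.

Suppose that a trajectory $x_k=(a_k,w_k)$ never reaches $\mathcal X^*$. Every subgradient of $g$ is a nonnegative combination of $(-1,1)$ and vectors $(2t,1)$ with $0\le t\le1/4$. Since $x_{k-1}-x_k\in\partial g(x_k)$, the quantity $\ell_k=a_k-w_k/2$ is nondecreasing.

For $k\ge1$ we have $x_k\in\operatorname{dom}g\setminus\mathcal X^*$, which forces $a_k>0$ and $-a_k/2<w_k\le a_k$. Hence $a_k/2\le\ell_k\le5a_k/4$, and so $a_k\ge2a_1/5>0$.

Put $t_k=\min\{a_k,1/4\}$, which maximizes $2ta_k-t^2$ on $[0,1/4]$. Put $\lambda_k=w_k+2t_ka_k-t_k^2>0$. Then $(a_k,w_k-\lambda_k)\in\mathcal X^*$ and $g(x_k)\ge t_k^4\lambda_k$. The subgradient inequality gives $\|x_{k-1}-x_k\|\ge t_k^4$, which is bounded away from zero. This contradicts the convergence of the trajectory.

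### C.3 Without Convexity

Fix a unit vector $e$ and $c\in(0,1)$, and let
$$
f(x)=\tfrac12\|x\|^2-\frac{(\langle x,e\rangle-c\|x\|)_+^2}{2(1-c)^2},\qquad g(x)=\|x\|^4 .
$$
The function $f$ is nonnegative and $2$-homogeneous, with $L$-Lipschitz gradient for some $L>1$. The unique minimizer of $F$ is $0$.

Both $f$ and $\nabla f$ vanish on the ray through $e$. Convexity of $g$ gives $\nu\le\|\nabla F\|^2/(2F)$, so $\nu(te)\le8t^2$ and $\nu_{\rm loc}=0$.

If $\langle x,e\rangle\le c\|x\|$, then $\nabla f(x)=x$, so $Tx=\lambda x$ with $0\le\lambda\le1-1/L$. All such starts converge linearly, and their proportion on each circle tends to $1$ as $c\uparrow1$. ∎
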